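\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\bfpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Entropy, Common Divisors, and the\\ Best Moduli of the Bernard--Letac Sampler}}
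\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernard--Letac sampler turns independent draws of unknown bias into an exactly uniform choice among $m$ outcomes by waiting until $m$ divides the multinomial coefficient of the letter counts. A prime modulus costs at least $m$ draws, exponentially more than the entropy bound $\ell=\log m/\Hs$. This paper asks how well the best moduli perform, for a fixed source with finitely many letters, all of positive probability. Along explicit moduli that depend on the source, the expected cost is $(1+o(1))\ell$. The second-order term is determined in two settings. The largest modulus for which the sampler halts within $t$ draws, with a fixed failure probability, has logarithm $t\Hs-(\kappa/2+o(1))\sqrt t\log t$, where $\kappa$ is the value of a Gaussian variational problem. If the sampler may restart at a deadline, the best moduli have expected cost $\ell+(\Gamma/(2\Hs)+o(1))\sqrt\ell\,(\log\ell)^{3/2}$; without restarts, the excess over $\ell$ is determined up to a factor $O(\sqrt{\log\ell})$. The constant $\Gamma$ has a closed form, and it is discontinuous exactly at the sources having two letter probabilities in rational ratio. The proofs rest on an asymptotic formula for the greatest common divisor of a set of nearby multinomial coefficients.
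\end{abstract}

\section{Introduction and Background}
\label{sec:intro}

Von Neumann~\cite{vonneumann} and Hoeffding and Simons~\cite{hs} showed how to obtain a fair bit from a coin whose bias is unknown. Bernard and Letac~\cite{bl} gave a rule that works for any alphabet and any number $m$ of outcomes. Their sampler keeps the vector $S_t$ of letter counts after $t$ draws and halts at the first time $T_m$ at which this vector enters
\[
 H_m=\{x : m\mid c(x)\},\qquad c(x)=\frac{\abs{x}!}{\prod_i x_i!},\qquad \abs{x}=\sum_i x_i .
\]
The trajectories that halt at a given state are equally likely, and their number is a multiple of $m$. They can therefore be shared equally among the $m$ outcomes.

Gravel~\cite{gravel} recently compared the cost of this rule with the entropy bound $E(T_m)\ge\log m/\Hs$, where $\Hs$ is the Shannon entropy of the source. He proved that the efficiency
\[
 \eta(m)=\frac{\log m}{\Hs\,E(T_m)}
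\]
is less than $1$ for every modulus and tends to $0$ along the primes. For the source $(0.7,0.3)$, his computations put the best efficiency of a prime modulus near $0.44$. These findings suggest that the rule is wasteful for large $m$.

The question studied here is whether that is so for \emph{all} large $m$. In other words, what is the minimal order of the arithmetic function $m\mapsto E(T_m)$, and how large a die can the rule roll with a given supply of draws? The best moduli turn out to reach the entropy bound asymptotically (Section~\ref{sec:first}). The rate at which they do so is governed by common divisors of multinomial coefficients (Section~\ref{sec:gcd}), and it depends on which ratios of letter probabilities are rational (Section~\ref{sec:second}).

\subsection*{Main results}

There are four main theorems. In all of them, $\bfpi=(\pi_i)_{i\in I}$ is a fixed distribution on $I=\{1,\dots,n\}$, with $n\ge2$ and every $\pi_i>0$; the word \emph{source} always has this meaning. Logarithms are natural, $\Hs=\Hs(\bfpi)=-\sum_i\pi_i\log\pi_i$, and
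\[
 \ell=\ell(m)=\frac{\log m}{\Hs}.
\]

The first theorem gives the minimal order of the expected cost.

\begin{mainthm}
\label{main:A}
Put $u_i=\ceil{t\pi_i+2n\sqrt t\log t}$, and let $m_t$ be the numerator of $t!/\prod_i u_i!$ in lowest terms. Along the moduli $m=m_t$ one has $\ell\sim t$ and
\[
 E(T_m)\le \ell+O\bigl(\sqrt\ell\,(\log\ell)^2\bigr).
\]
In particular, $\limsup_{m\to\infty}\eta(m)=1$.
\end{mainthm}

The moduli depend on $\bfpi$, although the output remains exactly fair for every source. Section~\ref{sec:source} shows that approximate knowledge of $\bfpi$ suffices for an efficiency close to $1$, and that no sequence of moduli has efficiency tending to $1$ for two sources unless they differ by a relabelling.

The second-order terms involve the following weights. For a nonempty $J\subseteq I$, let $\rho_J$ be the largest positive real number of which every $\pi_i$ with $i\in J$ is an integer multiple, with $\rho_J=0$ if there is none. Put
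\begin{equation}
\label{eq:dJ}
 d_J=\sum_{J\subseteq J'\subseteq I}(-1)^{\abs{J'\setminus J}}\rho_{J'} .
\end{equation}
Call $\bfpi$ \emph{generic} if $\pi_i/\pi_j$ is irrational whenever $i\ne j$. In that case $d_{\{i\}}=\pi_i$ and all other weights vanish.

The second theorem allows the sampler to restart. Given a deadline $D\in\{1,2,\dots,\infty\}$, a run that has not halted after $D$ draws is discarded and a new run begins. The output is still exactly fair, since it is uniform conditionally on each halting state. The expected total number of draws, and its infimum over deadlines, are
\[
 R_D(m)=\frac{E(\min(T_m,D))}{P(T_m\le D)},\qquad R(m)=\inf_D R_D(m)\le E(T_m).
\]

\begin{mainthm}
\label{main:B}
Let $\pi_{J,k}$ be the sum of the $k$ smallest of the numbers $\pi_i$, $i\in J$. Then
\[
 \liminf_{m\to\infty}\frac{R(m)-\ell}{\sqrt\ell\,(\log\ell)^{3/2}}=\frac{\Gamma(\bfpi)}{2\Hs},
 \qquad
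 \Gamma(\bfpi)=\sum_{\emptyset\ne J\subseteq I}d_J\sum_{k=1}^{\abs J}\sqrt{\frac{1-\pi_{J,k}}{\pi_{J,k}}}\,.
\]
One has $0<\Gamma(\bfpi)\le\sum_i\sqrt{\pi_i(1-\pi_i)}$, with equality on the right exactly for generic sources. The generic sources are also exactly the points of continuity of~$\Gamma$.
\end{mainthm}

For a coin the constant resembles Thomae's function:
\begin{equation}
\label{eq:coin}
 \Gamma(\bfpi)=\sqrt{\pi_1\pi_2}\times
 \begin{cases}
 2, & \pi_1/\pi_2\text{ irrational},\\
 2-1/\max(a,b), & \pi_1/\pi_2=a/b\text{ in lowest terms}.
 \end{cases}
\end{equation}
Since $R(m)\le E(T_m)$, the lower bound in Theorem~\ref{main:B} also applies without restarts. For $E(T_m)$ itself, Theorems~\ref{main:A} and~\ref{main:B} leave a gap of a factor $O(\sqrt{\log\ell})$ in the second-order term, and we do not close it.

The third theorem is sharp for the sampler without restarts, with cost measured by a quantile. Let $V=\{z\in\R^n:\sum_i z_i=0\}$, and let $\gamma$ be the Gaussian limit law of $(S_t-t\bfpi)/\sqrt t$ on $V$. Write $\zeta_{J,k}(z)$ for the $k$-th largest of the numbers $z_i/\pi_i$, $i\in J$. The \emph{arithmetic width} of a nonempty compact set $Z\subset V$ is
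\begin{equation}
\label{eq:W}
 W(Z)=\sum_{\emptyset\ne J\subseteq I}d_J\sum_{k=1}^{\abs J}\max_{z\in Z}\zeta_{J,k}(z).
\end{equation}

\begin{mainthm}
\label{main:C}
Fix $0<\eps<1$, and let $M(t,\eps)$ be the largest $m$ with $P(T_m>t)\le\eps$. As $t\to\infty$,
\[
 \log M(t,\eps)=t\Hs-\bigl(\tfrac12\kappa(\bfpi,\eps)+o(1)\bigr)\sqrt t\,\log t,
\]
where $\kappa(\bfpi,\eps)=\inf\{W(Z): Z\subset V\text{ compact},\ \gamma(Z)\ge1-\eps\}$ is positive and finite.
\end{mainthm}

The fourth theorem is the number-theoretic statement behind the previous two.

\begin{mainthm}
\label{main:D}
Let $\sqrt t\le h\le t/2$, and let $X$ be a nonempty set of points $x\in\N^n$ with $\abs x=t$ and $\abs{x_i-t\pi_i}\le\pi_i h$ for all $i$. As $t\to\infty$, uniformly in $h$ and $X$,
\[
 \log\gcd_{x\in X}c(x)=t\Hs-W(X-t\bfpi)\log\frac th+o(h\log t).
\]
\end{mainthm}

A version that allows several values of $\abs x$ is proved as Theorem~\ref{thm:gcd}. It is needed because the sampler may halt at different times on different trajectories.

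\subsection*{Related work}

The closest earlier results are the product formula of Bernard and Letac~\cite{bl} for $E(T_p)$ with $p$ prime and its analysis by Gravel~\cite{gravel}. For composite moduli, \cite{gravel} gives a geometric tail bound and simulations for $m=4,6,10$. Its Open Problem~P3 suggests that replacing $m$ by the next prime may often be advantageous. For the moduli of Theorem~\ref{main:A}, that replacement raises the cost from $O(\log m)$ to at least $m$.

Other procedures are known to reach the entropy bound, beginning with the block method of Elias~\cite{elias}. Stout and Warren~\cite{sw} improved on lattice rules by letting the decision to halt depend on the whole trajectory. Among such tree procedures, that of Seroussi and Weinberger~\cite{seroussi} costs $\ell+O(\log\ell)$ for all large $m$. Theorem~\ref{main:B} shows that no choice of large moduli lets the Bernard--Letac rule match this. The same then holds for every set of halting states in which the number of first-arrival paths to each state is a multiple of $m$, because such a set is contained in $H_m$ (\cite{bl}; see \cite[Theorem~1.1]{gravel}). The formulation of Theorem~\ref{main:C} follows the second-order theory of source coding and randomness extraction~\cite{hayashi}, where the usual correction has order $\sqrt t$.

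Common divisors of consecutive entries in a row of Pascal's triangle were studied by Joris, Oestreicher and Steinig~\cite{jos}, and by Kaplan and Levy~\cite{kl} for symmetrically truncated rows. We know of no earlier asymptotic formula of the kind in Theorem~\ref{main:D}. Several tools used below are classical. The description of factorial ratios by step functions is Chebyshev's. Lemma~\ref{lem:cheb} is his method in a short interval, as used by Ramachandra~\cite{ram}. The carry count in Lemma~\ref{lem:recovery} is of the kind applied to central binomial coefficients by Erd\H{o}s, Graham, Ruzsa and Straus~\cite{egrs}.

\subsection*{Notation and background}

The letter $p$ denotes a prime, and $v_p$ is the $p$-adic valuation. Implied constants and rates of convergence may depend on $\bfpi$ and on parameters declared fixed. The \emph{level} of a state $x\in\N^n$ is $\abs x$.

It is convenient to treat the level as an extra coordinate. Put $I_0=I\cup\{0\}$ and $\pi_0=1$. For $z\in\R^n$ put
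\[
 z_0=\sum_{i\in I}z_i,\qquad \zeta_i(z)=\frac{z_i}{\pi_i}\quad(i\in I_0),\qquad
 \norm z=\max_{i\in I}\abs{\zeta_i(z)},\qquad \bar z=z-z_0\bfpi .
\]
Thus $\abs{z_0}\le\norm z$, $\bar z\in V$, and $\zeta_i(\bar z)=\zeta_i(z)-z_0$. For a set $X$, write $\bar X=\{\bar x:x\in X\}$.

For $x\in[0,\infty)^n$ and real $u>0$, let
\[
 \Delta_u(x)=\floor{x_0/u}-\sum_{i\in I}\floor{x_i/u}\in\{0,\dots,n-1\}.
\]
This vanishes for $u>x_0$. For nonzero $x\in\N^n$, Legendre's formula gives
\begin{equation}
\label{eq:legendre}
 v_p(c(x))=\sum_{k\ge1}\Delta_{p^k}(x),\qquad\text{hence}\qquad p^{v_p(c(x))}\le\abs x^{\,n-1}.
\end{equation}
Since $c(x)\prod_i\pi_i^{x_i}=P(S_{\abs x}=x)\le1$, one has $\log c(x)\le(\abs x+\norm{\bar x})\Hs$. Consequently
\begin{equation}
\label{eq:early}
 \abs x\ge\ell(m)-\norm{\bar x}\qquad\text{for all }x\in H_m .
\end{equation}

Two standard estimates for the walk will be used. Hoeffding's maximal inequality~\cite{hoeffding} gives
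\begin{equation}
\label{eq:hoeffding}
 P\Bigl(\max_{r\le N}\norm{\bar S_r}>u\Bigr)\le2n\exp\bigl(-2(\min_i\pi_i)^2u^2/N\bigr).
\end{equation}
Let $\Qc(z)=\sum_{i\in I}z_i^2/\pi_i$ and $\Ec=\{z\in V:\Qc(z)\le1\}$. If $g\sim\sqrt{t\log t}$, then Stirling's formula gives
\begin{equation}
\label{eq:moderate}
 P(S_t=x)=t^{-(n-1)/2-\Qc(\bar x/g)/2+o(1)}
\end{equation}
uniformly over the states of level $t$ with $\norm{\bar x}=O(g)$. For each fixed ball $B\subset V$, there are $t^{(n-1)/2+o(1)}$ states of level $t$ with $\bar x\in gB$.

\section{Moduli That Reach the Entropy Bound}
\label{sec:first}

The idea is to choose $m$ dividing $c(x)$ for every likely state $x$ of one level. To control the expectation, one must also bound the time spent by the trajectories that miss these states. The next lemma provides such a bound.

\begin{lemma}
\label{lem:recovery}
Let $Q$ be a sufficiently large integer, and suppose that every prime power dividing $m$ is at most $Q$. From any initial state, the expected time for the walk to enter $H_m$ is at most $\exp(7\log^2Q)$.
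\end{lemma}

\begin{proof}
Put $r=\ceil{\log(4Q)/\log(4/3)}$ and $N=Q^{2r+3}$. Let $x$ be the initial state, let $s$ be uniform on $\{N+1,\dots,2N\}$ and independent of the walk, and put $y=x+S_s$.

Fix a prime $p\mid m$ and let $a=v_p(m)$, so that $p^{ar}\le Q^r$. Given $s$, the law of $y_1$ is unimodal with largest atom $O(N^{-1/2})$, so a unit shift moves it by $O(N^{-1/2})$ in total variation. Averaging over $p^{ar}$ consecutive shifts shows that $y_1 \bmod p^{ar}$ is within $O(Q^rN^{-1/2})=O(Q^{-3/2})$ of uniform. The same bound holds for $\abs y=\abs x+s$. Hence the pair $(y_1,\abs y-y_1)$ is within $O(Q^{-3/2})$ of uniform on $(\Z/p^{ar}\Z)^2$.

For a uniform pair, the $ar$ base-$p$ digit columns are independent. Each has sum at least $p$ with probability $(p-1)/(2p)\ge1/4$, and such a column produces a carry whatever carry it receives. Splitting the columns into $a$ groups of $r$ shows that fewer than $a$ carries occur with probability at most $a(3/4)^r$. By Kummer's theorem, the number of carries is the valuation of $\binom{\abs y}{y_1}$, which divides $c(y)$.

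The sum of the exponents $a$ is the number of prime powers dividing $m$, which is at most $Q$. Therefore
\[
 P(y\notin H_m)\le Q(3/4)^r+O(Q^{-1/2})\le\tfrac12 .
\]
From every state, the walk thus enters $H_m$ within $2N$ steps with probability at least $1/2$. The expected time is at most $4N$, and the claim follows from $2/\log(4/3)<7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:A}]
Let $\abs x=t$ with $x_i\le u_i$ for all $i$. Then $c(x)$ is an integer and is an integer multiple of $t!/\prod_iu_i!$, so $m_t\mid c(x)$. By Stirling's formula,
\[
 \log m_t\ge\log t!-\sum_i\log u_i!=t\Hs-O(\sqrt t\log^2t).
\]
Together with \eqref{eq:early}, this gives $\ell=t+O(\sqrt t\log^2t)$.

By \eqref{eq:legendre}, Lemma~\ref{lem:recovery} applies with $Q=t^{n-1}$. By Hoeffding's inequality, the $i$-th coordinate of $S_t$ exceeds $u_i$ with probability at most $\exp(-8n^2\log^2t)$. The Markov property at time $t$ now yields
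\[
 E(T_{m_t})\le t+n\exp\bigl((7(n-1)^2-8n^2)\log^2t\bigr)=t+o(1).
\]
The last assertion follows because $\eta(m)\le1$ for all $m$ \cite[Theorem~3.11]{gravel}.
\end{proof}

\section{A Common-Divisor Theorem}
\label{sec:gcd}

When a state moves slightly away from $t\bfpi$, the exponent of a large prime $p$ changes only if a coordinate or the level crosses a multiple of $p$. Coordinates in rational ratio make such crossings together for a positive share of the primes involved. This section turns that observation into an asymptotic formula.

\subsection*{Statement of the theorem}

Extend the definition of $\rho_J$ to nonempty sets $J\subseteq I_0$, and put
\[
 Y_J=\bigl\{y>0:\{i\in I_0:\pi_iy\in\Z\}=J\bigr\}.
\]
A number $y>0$ satisfies $\pi_iy\in\Z$ for all $i\in J$ exactly when $\rho_Jy$ is a positive integer. By inclusion--exclusion,
\begin{equation}
\label{eq:ie}
 \one[y\in Y_J]=\sum_{J\subseteq J'\subseteq I_0}(-1)^{\abs{J'\setminus J}}\,\one[\rho_{J'}y\in\Z_{>0}].
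\end{equation}
Thus $Y_J$ is a discrete set whose density per unit length is $e_J=\sum_{J'}(-1)^{\abs{J'\setminus J}}\rho_{J'}\ge0$, with $J'$ ranging as in \eqref{eq:ie}. Moreover,
\begin{equation}
\label{eq:weights}
 \sum_{J\ni i}e_J=\pi_i\quad(i\in I_0),\qquad d_J=e_J+e_{J\cup\{0\}}\quad(\emptyset\ne J\subseteq I).
\end{equation}
In particular $d_J\ge0$ and $\sum_Jd_J\abs J=1$. It follows that $W$ is monotone under inclusion, positively homogeneous, and $1$-Lipschitz for the Hausdorff distance induced by $\norm\cdot$. Also $e_{\{0\}}>0$, since $Y_{\{0\}}$ contains all positive integers congruent to $1$ modulo the denominators of the rational $\pi_i$.

Put $\chi(a,w)=\one[w\le a]-\one[w\le0]$, so that $\int_\R\chi(a,w)\,dw=a$. Let $\sigma_0=-1$ and $\sigma_i=1$ for $i\in I$. For a finite nonempty set $Z\subset\R^n$, define
\[
 f_J(z,w)=\sum_{i\in J}\sigma_i\,\chi(\zeta_i(z),w),\qquad F_J(w)=\max_{z\in Z}f_J(z,w),
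\]
\[
 \Lambda(Z)=\sum_{\emptyset\ne J\subseteq I_0}e_J\int_\R F_J(w)\,dw .
\]

\begin{theorem}
\label{thm:gcd}
Fix $\nu\ge1$. Let $\sqrt t\le h\le t/2$, and let $X\subset\N^n$ be a nonempty set that meets at most $\nu$ levels and satisfies $\norm{x-t\bfpi}\le h$ for all $x\in X$. As $t\to\infty$, uniformly in $h$ and $X$,
\[
 \log\gcd_{x\in X}c(x)=t\Hs-\Lambda(X-t\bfpi)\log\frac th+o(h\log t).
\]
\end{theorem}

\subsection*{Two lemmas on primes}

In both lemmas $\sqrt t\le h\le t/2$. The first supplies the main term.

\begin{lemma}
\label{lem:cheb}
Fix $0<\rho\le1$. For every interval $B\subseteq[-h,h]$, of length $\abs B\ge0$,
\[
 \sum_{p>2h}\log p\;\#\{y:\rho y\in\Z_{>0},\ py-t\in B\}=\rho\abs B\log\frac th+O(h).
\]
\end{lemma}

\begin{proof}
Substitute $N=p\rho y$. The left side becomes the sum, over the integers $N\in\rho(t+B)$, of $\sum_{p\mid N,\,p>2h}\log p$. These integers satisfy $N\le2t<(2h)^2$, so the sum equals
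\[
 \sum_N\log N-\sum_{p\le2h}\log p\sum_Nv_p(N).
\]
The first term is $\rho\abs B\log t+O(h)$. Counting the multiples of each power $p^k\le2t$ gives
\[
 \sum_Nv_p(N)=\frac{\rho\abs B}{p-1}+O\Bigl(\frac{\log t}{\log p}\Bigr).
\]
By the estimates of Mertens and Chebyshev, $\sum_{p\le2h}(\log p)/(p-1)=\log h+O(1)$, and there are $O(h/\log t)$ primes up to $2h$. The second term is therefore $\rho\abs B\log h+O(h)$.
\end{proof}

Call a pair $(p,y)$ \emph{active} if $p>2h$, $y\in\bigcup_JY_J$, and $\abs{py-t}\le h$. Given $p$ and $i\in I_0$, at most one active pair has $\pi_iy\in\Z$, because the corresponding values of $py$ are $p/\pi_i>2h$ apart. A prime thus belongs to at most $n+1$ active pairs. Call it \emph{exceptional} if it belongs to more than one. The second lemma shows that exceptional primes are negligible, with no Diophantine assumption on $\bfpi$.

\begin{lemma}
\label{lem:exceptional}
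The sum of $\log p$ over the exceptional primes is $o(h\log t)$, uniformly in~$h$.
\end{lemma}

\begin{proof}
Put $K=\sqrt{\log t}$. The primes $p\le Kh$ contribute $O(Kh)$. Let $p>Kh$ belong to two active pairs, with distinct values $y=a/\pi_i$ and $y'=b/\pi_j$, where $a$ and $b$ are positive integers. It suffices to treat fixed $i,j\in I_0$. With $\theta=\pi_j/\pi_i$, one has
\begin{equation}
\label{eq:collision}
 0<\abs{a\theta-b}<\frac2K,\qquad \abs{pa-\pi_it}\le h,\qquad a\le\frac{2t}{Kh}\le\frac{2h}K .
\end{equation}
If $\theta$ is rational, the first condition fails for large $t$.

Suppose that $\theta$ is irrational. Let $q\le\sqrt K<q'$ be the denominators of two consecutive convergents of $\theta$, the first being $r/q$. Then $q\to\infty$ with $t$. We use two standard properties of convergents~\cite{khinchin}: $\abs{\theta-r/q}<1/(qq')$, and $k\theta$ is at distance at least $1/(2q')$ from $\Z$ for $0<k<q'$.

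If $a\le q'/2$, then $\abs{ar/q-b}<1/(2q)+2/K<1/q$ for large $t$, and so $q\mid a$. Thus $p$ divides the integer $pa/q\le2t$, which lies in a fixed interval of length $2h/q$. These primes contribute at most $(2h/q+1)\log(2t)=o(h\log t)$.

Divide the remaining values of $a$ into blocks $(A,2A]$, where $A=2^kq'/2<2h/K$ and $k\ge0$. Among any $q'$ consecutive integers, at most $8q'/K+1$ satisfy the first condition in \eqref{eq:collision}. A block therefore contains $O(A/K+A/q')=O(A/\sqrt K)$ possible values of $a$. For each of them, $p$ lies in an interval of length $2h/A>K$. By the Brun--Titchmarsh inequality~\cite{mv}, any interval of length $u\ge2$ contains $O(u/\log u)$ primes. The total contribution is therefore
\[
 O\Bigl(\frac{h\log t}{\sqrt K}\sum_A\frac1{\log(2h/A)}\Bigr)
 =O\Bigl(\frac{h\log t\,\log\log t}{\sqrt K}\Bigr)=o(h\log t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gcd}]
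By \eqref{eq:legendre}, the primes $p\le2h$ contribute $O(h)$ to $\log c(x)$ for $x\in X$, and hence to the logarithm of the greatest common divisor. For $p>2h$ one has $p^2>\abs x$, so $v_p(c(x))=\Delta_p(x)$. The same reasoning applies at the real point $t\bfpi$, where
\[
 \sum_{p}\sum_{k\ge1}\Delta_{p^k}(t\bfpi)\log p=\log\frac{\floor t!}{\prod_{i\in I}\floor{t\pi_i}!}=t\Hs+O(\log t).
\]
Consequently
\begin{equation}
\label{eq:loss}
 \log\gcd_{x\in X}c(x)=t\Hs-\sum_{p>2h}\log p\;\max_{x\in X}\bigl(\Delta_p(t\bfpi)-\Delta_p(x)\bigr)+O(h).
\end{equation}

Put $Z=X-t\bfpi$ and write $x=t\bfpi+z$. For $i\in I_0$, the integer $\floor{x_i/p}$ counts the $y>0$ with $\pi_iy\in\Z$ and $py-t\le\zeta_i(z)$. Hence
\[
 \Delta_p(t\bfpi)-\Delta_p(x)=\sum_J\sum_{y\in Y_J}f_J(z,py-t).
\]
Only active pairs contribute to this sum. If $p$ is not exceptional, there is at most one such pair, so the maximum over $z$ may be moved inside the sum. If $p$ is exceptional, doing so changes the value by $O(1)$. By Lemma~\ref{lem:exceptional}, the sum in \eqref{eq:loss} equals
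\begin{equation}
\label{eq:split}
 \sum_J\ \sum_{p>2h}\log p\sum_{y\in Y_J}F_J(py-t)+o(h\log t).
\end{equation}

The function $F_J$ is integer-valued, is bounded by $n+1$ in absolute value, and vanishes outside $[-h,h]$. The points $0$ and $z_0$, $z\in Z$, cut the line into at most $\nu+2$ open intervals, and $F_J$ is non-increasing on each of them. It is therefore a combination of $O(1)$ indicators of intervals in $[-h,h]$, with bounded coefficients. By \eqref{eq:ie} and Lemma~\ref{lem:cheb}, the term indexed by $J$ in \eqref{eq:split} is $e_J\log(t/h)\int F_J+O(h)$. Summing over $J$ completes the proof.
\end{proof}

\subsection*{Reduction to a single level}

The next lemma shows that spreading a set over several levels never reduces the loss $\Lambda$. Its equality case, combined with Theorem~\ref{thm:gcd}, proves Theorem~\ref{main:D}.

\begin{lemma}
\label{lem:flatten}
For every finite nonempty $Z\subset\R^n$ one has $\Lambda(Z)\ge W(\bar Z)$, with equality if $Z\subset V$.
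\end{lemma}

\begin{proof}
For a nonempty $J\subseteq I_0$ and $1\le k\le\abs{J\cap I}$, put $b_k=\max_{z\in Z}\zeta_{J\cap I,k}(\bar z)$. Some $z\in Z$ has at least $k$ indices $i\in J\cap I$ with $\zeta_i(\bar z)\ge w$ exactly when $b_k\ge w$. Therefore
\begin{equation}
\label{eq:flat}
 \max_{z\in Z}f_J(\bar z,w)=\sum_k\chi(b_k,w).
\end{equation}
Integrating and using \eqref{eq:weights} gives the equality for $Z\subset V$.

For general $Z$ and real $s$, one has
\[
 f_J(z+s\bfpi,w)=f_J(z,w-s)+\chi(s,w)\sum_{i\in J}\sigma_i .
\]
Since $\sum_Je_J\sum_{i\in J}\sigma_i=\sum_{i\in I_0}\sigma_i\pi_i=0$, translation by $s\bfpi$ changes neither $\Lambda(Z)$ nor $\bar Z$. We may thus assume that $\min_{z\in Z}z_0=0$. It then suffices to show that $\int F_J\ge\sum_kb_k$ for each $J$.

For $w\le0$ one has $\chi(z_0,w)=0$, and $\zeta_i(z)\ge\zeta_i(\bar z)$ for $i\in I$. Hence $f_J(z,w)\ge f_J(\bar z,w)$, and \eqref{eq:flat} gives $\int_{-\infty}^0F_J\ge\sum_k\min(b_k,0)$.

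For $w>0$, a point with $z_0=0$ shows that $F_J(w)\ge0$. If $b_k>0$ is attained at $z$, then $f_J(z,w)\ge k$ for $z_0<w\le z_0+b_k$. The set $\{w>0:F_J(w)\ge k\}$ therefore has measure at least $\max(b_k,0)$. Summing over $k$ gives $\int_0^\infty F_J\ge\sum_k\max(b_k,0)$.
\end{proof}

The last lemma will show that a large modulus cannot divide both a very typical coefficient and a distant one.

\begin{lemma}
\label{lem:coercive}
There is a constant $0<\beta\le1$ such that $\Lambda(\{z,z'\})\ge\beta\norm{z'}-\norm z$ for all $z,z'\in\R^n$.
\end{lemma}

\begin{proof}
Put $A(z)=\sum_Je_J\int\abs{f_J(z,w)}\,dw$. By \eqref{eq:weights}, $\sum_Je_J\int f_J(z,w)\,dw=\sum_{i\in I_0}\sigma_iz_i=0$ for every $z$. The identity $2\max(a,b)=a+b+\abs{a-b}$ then gives
\[
 2\Lambda(\{z,z'\})=\sum_Je_J\int\abs{f_J(z',w)-f_J(z,w)}\,dw\ge A(z')-A(z).
\]
One has $A(z)\le\sum_{i\in I_0}\abs{z_i}\le2\norm z$. In the other direction, the term $J=\{0\}$ gives $A(z')\ge e_{\{0\}}\abs{z'_0}$. For fixed $w$, the nonzero values of $\chi(\cdot,w)$ all have the same sign, so also $A(z')\ge\sum_{i\in I}\abs{z'_i}-\abs{z'_0}$. Hence
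\[
 \bigl(1+1/e_{\{0\}}\bigr)A(z')\ge\sum_{i\in I}\abs{z_i'}\ge(\min_i\pi_i)\norm{z'}.\qedhere
\]
\end{proof}

\section{The Second-Order Term}
\label{sec:second}

Two consequences of Section~\ref{sec:gcd} connect the arithmetic width to the sampler. The first constructs good moduli, and it is immediate from Theorem~\ref{main:D} and the monotonicity of~$W$.

\begin{corollary}
\label{cor:direct}
Fix a compact set $Z\subset V$ with nonempty interior. Let $t\to\infty$ with $\sqrt t\le g\le\sqrt t\log t$, and put $m=\gcd\{c(x):\abs x=t,\ \bar x\in gZ\}$. Then $T_m\le t$ whenever $\bar S_t\in gZ$, and
\[
 \log m\ge t\Hs-\bigl(\tfrac12W(Z)+o(1)\bigr)g\log t .
\]
\end{corollary}

The second consequence is a converse for arbitrary moduli.

\begin{proposition}
\label{prop:converse}
Fix $K\ge1$ and $0<\alpha<1/2$. Let $s\to\infty$ with $\sqrt s\le g\le\sqrt s\log s$. Suppose that $m$ and $X\subseteq H_m$ satisfy:
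\begin{enumerate}[label=\emph{(\alph*)}]
 \item $\log m\ge s\Hs-Kg\log s$;
 \item $\norm{x-s\bfpi}\le s^{1-\alpha}$ for all $x\in X$;
 \item $\norm{x^*-s\bfpi}\le Kg$ for some $x^*\in X$.
\end{enumerate}
Then $\max_{x\in X}\norm{x-s\bfpi}=O(g)$, and
\[
 \log m\le s\Hs-\tfrac12W(\bar X)\log s+o(g\log s).
\]
\end{proposition}

\begin{proof}
Let $x\in X$ and $h=\norm{x-s\bfpi}$, and suppose that $h\ge2Kg/\beta$. Apply Theorem~\ref{thm:gcd} to $\{x^*,x\}$. By Lemma~\ref{lem:coercive} the value of $\Lambda$ is at least $\beta h/2$, and $\log(s/h)\ge\alpha\log s$ by~(b). Since $m$ divides both coefficients,
\[
 \log m\le s\Hs-(\alpha\beta/2-o(1))\,h\log s .
\]
Comparison with (a) gives $h=O(g)$, which is the first claim.

For each pair $(J,k)$ in \eqref{eq:W}, choose a point of $X$ that maximizes $\zeta_{J,k}(\bar x)$. These points form a set $X'$ of size at most $n2^n$ with $W(\bar X')=W(\bar X)=O(g)$. Apply Theorem~\ref{thm:gcd} to $X'$, with $h$ a constant multiple of $g$, so that $\log(s/h)\sim\frac12\log s$. Lemma~\ref{lem:flatten} gives the second claim.
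\end{proof}

\subsection*{A fixed failure probability}

\begin{proof}[Proof of Theorem~\ref{main:C}]
Write $\kappa=\kappa(\bfpi,\eps)$, which is clearly finite. The maximum $M(t,\eps)$ exists because $T_m\le t$ forces $m\le n^t$. Let $Z^\delta$ denote the closed $\delta$-neighborhood of $Z$ in $V$.

\emph{Lower bound on $M$.} Let $Z$ be compact with $\gamma(Z)\ge1-\eps$, and let $\delta>0$. The interior of $Z^\delta$ has measure greater than $1-\eps$, so $P(\bar S_t\in\sqrt t\,Z^\delta)>1-\eps$ for large $t$. Apply Corollary~\ref{cor:direct} to $Z^\delta$ with $g=\sqrt t$. Since $W(Z^\delta)\le W(Z)+\delta$, and $Z$ and $\delta$ are arbitrary,
\[
 \log M(t,\eps)\ge t\Hs-(\kappa/2+o(1))\sqrt t\log t .
\]

\emph{Upper bound on $M$.} Let $m=M(t,\eps)$, write $T=T_m$, and put
\[
 X=\{x\in H_m:\abs x\le t,\ \norm{\bar x}\le\sqrt t\log t\}.
\]
By the lower bound and \eqref{eq:early}, every point of $X$ has level $t-O(\sqrt t\log t)$. For a large constant $K$, the event $\max_{r\le t}\norm{\bar S_r}\le K\sqrt t$ has probability greater than $\eps$ by \eqref{eq:hoeffding}, so it meets $\{T\le t\}$. Hence some $x^*\in X$ has $\norm{\bar x^*}\le K\sqrt t$. Proposition~\ref{prop:converse} applies with $s=\abs{x^*}\le t$ and $g=\sqrt t$. It shows that the sets $Z_t=\bar X/\sqrt t$ are uniformly bounded and that
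\[
 \log m\le t\Hs-\bigl(\tfrac12W(Z_t)+o(1)\bigr)\sqrt t\log t .
\]

It remains to prove that $\liminf W(Z_t)\ge\kappa$. Apply \eqref{eq:hoeffding} to the first $t$ steps, and also to the last $O(\sqrt t\log t)$ of them in reverse order. With probability at least $1-\eps-o(1)$, one has $S_T\in X$ and $\norm{\bar S_t-\bar S_T}\le t^{1/3}$. On that event $\bar S_t/\sqrt t$ is within $t^{-1/6}$ of $Z_t$.

Every subsequence of $(Z_t)$ has a further subsequence that converges in the Hausdorff distance to a compact set $Z$. The central limit theorem gives $\gamma(Z^\delta)\ge1-\eps$ for every $\delta>0$, and hence $\gamma(Z)\ge1-\eps$. Along this subsequence, $W(Z_t)\to W(Z)\ge\kappa$.

\emph{Positivity.} Fix $J$ with $d_J>0$, let $Z$ be compact and nonempty, and put $b=\max_Z\zeta_{J,1}$. For $z\in Z$ one has $W(\{z\})=\sum_{i\in I}z_i=0$. Subtracting this from \eqref{eq:W} term by term gives $W(Z)\ge d_J(b-\zeta_{J,1}(z))$. Thus $Z$ is covered by the slabs $\{b-W(Z)/d_J\le\zeta_i\le b\}$, $i\in J$. Each $\zeta_i$ is a non-degenerate normal variable under $\gamma$, so $\gamma(Z)=O(W(Z))$. Hence $\kappa>0$.
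\end{proof}

\subsection*{The expected cost}

A restart costs about $\ell$ draws, so the affordable failure probability is about $\ell^{-1/2}$. By \eqref{eq:moderate}, the halting states must then cover the ellipsoid $\sqrt{\ell\log\ell}\,\Ec$. The next proposition computes the width of $\Ec$ and proves the assertions of Theorem~\ref{main:B} about~$\Gamma$.

\begin{proposition}
\label{prop:Gamma}
One has $W(\Ec)=\Gamma(\bfpi)>0$. Moreover $\Gamma(\bfpi)\le\Gamma^*(\bfpi):=\sum_{i\in I}\sqrt{\pi_i(1-\pi_i)}$, and the following are equivalent: $\bfpi$ is generic; $\Gamma(\bfpi)=\Gamma^*(\bfpi)$; $\Gamma$ is continuous at $\bfpi$.
\end{proposition}

\begin{proof}
Put $\psi(a)=\sqrt{(1-a)/a}$, which is strictly decreasing on $(0,1]$. Let $A\subseteq I$ be nonempty, with mass $a=\sum_{i\in A}\pi_i$. The sharp form of Cantelli's inequality states that
\[
 \max_{z\in\Ec}\min_{i\in A}\zeta_i(z)=\psi(a).
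\]
Indeed, if $z\in\Ec$ and $\zeta_i(z)\ge u>0$ on $A$, then $a<1$ and $\sum_{i\in I\setminus A}z_i\le-au$. The Cauchy--Schwarz inequality gives $1\ge\Qc(z)\ge au^2+a^2u^2/(1-a)$, that is, $u\le\psi(a)$. Equality is reached with $\zeta_i$ constant on $A$ and on its complement, or at $z=0$ if $A=I$.

Now $\zeta_{J,k}$ is the maximum of $\min_{i\in A}\zeta_i$ over the $k$-element sets $A\subseteq J$. Hence $\max_\Ec\zeta_{J,k}=\psi(\pi_{J,k})$ and $W(\Ec)=\Gamma(\bfpi)$. The terms with $k=1$ make this positive.

By \eqref{eq:weights}, $\Gamma^*=\sum_Jd_J\sum_{i\in J}\psi(\pi_i)$. Therefore
\[
 \Gamma^*-\Gamma=\sum_{\abs J\ge2}d_J\Bigl(\sum_{i\in J}\psi(\pi_i)-\sum_{k=1}^{\abs J}\psi(\pi_{J,k})\Bigr).
\]
Each bracket is continuous in $\bfpi$. It is positive, because for $k\ge2$ the sum $\pi_{J,k}$ exceeds the $k$-th smallest probability in $J$. Since $\sum_{J\supseteq\{i,j\}}d_J=\rho_{\{i,j\}}$, the difference vanishes exactly for generic sources.

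As sources approach one with $\pi_i/\pi_j$ irrational, the denominators of any rational values of that ratio tend to infinity, so $\rho_{\{i,j\}}\to0$. Thus $\Gamma$ is continuous at generic sources. Every other source is a limit of generic ones and has $\Gamma<\Gamma^*$, so it is a point of discontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:B}]
\emph{Upper bound.} Fix $\lambda>1$, and let $m$ be the modulus of Corollary~\ref{cor:direct} for $Z=\lambda\Ec$ and $g=\sqrt{t\log t}$. By \eqref{eq:hoeffding} and \eqref{eq:moderate},
\[
 P(T_m>t)\le P(\bar S_t\notin\lambda g\Ec)\le t^{-\lambda^2/2+o(1)}=o(t^{-1/2}).
\]
The deadline $D=t$ gives $R(m)\le t+o(\sqrt t)$. Also $\ell\ge t-(\lambda\Gamma/(2\Hs)+o(1))g\log t$, and $\ell\sim t$ by \eqref{eq:early}. The lower limit is therefore at most $\lambda\Gamma/(2\Hs)$, and we let $\lambda$ decrease to~$1$.

\emph{Lower bound.} Put $g=\sqrt{\ell\log\ell}$ and $T=T_m$. It suffices to consider moduli $m\to\infty$ and deadlines $D$ for which $R_D=R_D(m)$ satisfies
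\begin{equation}
\label{eq:good}
 R_D\le\ell+O(g\log\ell).
\end{equation}
Fix $0<\lambda<1$ and $0<\alpha<(1-\lambda^2)/4$, and put $N=\floor{\ell+\ell^{1-2\alpha}}$. By \eqref{eq:hoeffding}, there is a constant $K$ such that $G=\{\max_{r\le N}\norm{\bar S_r}\le Kg\}$ has $P(G^c)\le\ell^{-3}$. Let
\[
 X=\{x\in H_m:\abs x\le N,\ \norm{\bar x}\le Kg\}.
\]
Let $s$ be the least level of a point of $X$, with $s=N$ if $X$ is empty, and put $b=P(T>N)$.

We first show that $b$ is small. On $G$ one has $T\ge s$. Since $P(T\le D)\ge1/R_D>P(G^c)$, it follows that $D\ge s$. Hence
\begin{align*}
 R_D&\ge\frac{sP(G)}{1-b}\ge s+sb-o(1) &&\text{if }D\le N,\\
 R_D&\ge E(\min(T,N))\ge s+(N-s)b-o(1) &&\text{if }D>N.
\end{align*}
In both cases $s\le R_D+o(1)\le\ell+O(g\log\ell)<N$. Thus $X$ is nonempty, and $s\ge\ell-Kg$ by \eqref{eq:early}. Both $s$ and $N-s$ now exceed $\frac12\ell^{1-2\alpha}$, so the same two inequalities and \eqref{eq:good} give
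\begin{equation}
\label{eq:b}
 b\le\ell^{-1/2+2\alpha+o(1)}.
\end{equation}

The hypotheses of Proposition~\ref{prop:converse} hold, with a larger constant if necessary and with $x^*$ any point of $X$ of level $s$. Hence all levels of $X$ lie in $[s,s+Cg]$ for some constant $C$, and
\begin{equation}
\label{eq:s}
 s\ge\ell+\frac{W(\bar X)}{2\Hs}\log\ell-o(g\log\ell).
\end{equation}

Finally, we bound $W(\bar X)$ from below. Let $G'$ be the event that $\norm{\bar S_r-\bar S_s}\le\ell^{1/3}$ for all $s\le r\le s+Cg$. By \eqref{eq:hoeffding}, it fails with probability at most $\ell^{-3}$. For any fixed ball $B\subset\lambda\Ec$, formula \eqref{eq:moderate} gives
\[
 P(\bar S_s\in gB)\ge\ell^{-\lambda^2/2+o(1)}.
\]
Since $\lambda^2/2<1/2-2\alpha$, this eventually exceeds $b+2\ell^{-3}$ by \eqref{eq:b}. Some trajectory in $G\cap G'$ therefore has $\bar S_s\in gB$ and $T\le N$. Its halting state belongs to $X$, and $\bar S_T$ is within $\ell^{1/3}$ of $gB$.

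As $B$ is arbitrary and $\lambda\Ec$ is compact, $\lambda\Ec$ lies in an $o(1)$-neighborhood of $\bar X/g$. Hence $W(\bar X)\ge(\lambda\Gamma-o(1))g$. Substituting in \eqref{eq:s} and using $R_D\ge s-o(1)$ yields
\[
 R_D\ge\ell+\Bigl(\frac{\lambda\Gamma}{2\Hs}-o(1)\Bigr)\sqrt\ell\,(\log\ell)^{3/2}.
\]
Letting $\lambda$ increase to $1$ completes the proof.
\end{proof}

\subsection*{Two worked examples}

\subsubsection*{Example 1: coins}

Let $\bfpi=(a,b)/(a+b)$ with $a\le b$ coprime. The weights of $\{1\}$, $\{2\}$ and $\{1,2\}$ are $a-1$, $b-1$ and $1$, each divided by $a+b$. Hence
\[
 \Gamma=\frac{(a-1)\sqrt{b/a}+(b-1)\sqrt{a/b}+\sqrt{b/a}}{a+b}=\sqrt{\pi_1\pi_2}\,\Bigl(2-\frac1b\Bigr),
\]
which proves \eqref{eq:coin}.

The constant of Theorem~\ref{main:C} also jumps. For an irrational coin, $W(Z)=\max_Zz_1-\min_Zz_1$. For the fair coin, $W(Z)=\max_Z\abs{z_1}-\min_Z\abs{z_1}$. In both cases a centered interval is optimal. With $\Phi$ the standard normal distribution function,
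\[
 \kappa=2\sqrt{\pi_1\pi_2}\;\Phi^{-1}(1-\eps/2)\ \text{ for an irrational coin},\qquad
 \kappa=\tfrac12\Phi^{-1}(1-\eps/2)\ \text{ for the fair coin}.
\]
The fair coin loses half as much as its irrational neighbors. This reflects the symmetry $\binom tk=\binom t{t-k}$, by which one half of a central window imposes no new condition on $m$. Formula \eqref{eq:coin} shows that part of the saving persists at every rational bias, where the window has no such symmetry.

\subsubsection*{Example 2: the uniform source}

If $\pi_i=1/n$ for all $i$, the only nonzero weight is $d_I=1/n$, and
\[
 \Gamma=\frac1n\sum_{k=1}^n\sqrt{\frac nk-1}\;<\;\int_0^1\sqrt{\frac1u-1}\,du=1.5707\ldots.
\]
Generic sources approaching the uniform one have $\Gamma\to\sqrt{n-1}$. The jump can therefore be by an arbitrarily large factor as the alphabet grows.

\section{Dependence on the Source}
\label{sec:source}

The sampler is designed for an unknown source, so it matters how much must be known in order to choose a good modulus. Write $\eta_{\bfpi}(m)$ for the efficiency under $\bfpi$.

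\begin{proposition}
\label{prop:source}
Let $\bfpi$ be a source on $I$.
\begin{enumerate}[label=\emph{(\alph*)}]
 \item For each $0<\delta\le1/4$ there is a sequence of moduli $m\to\infty$ along which
 $\liminf\eta_{\bfpi'}(m)\ge1-O(\delta\log(1/\delta))$ for every source $\bfpi'$ with $\norm{\bfpi'-\bfpi}\le\delta$. The implied constant depends only on $\bfpi$.
 \item If $\eta_{\bfpi}(m)\to1$ and $\eta_{\bfpi'}(m)\to1$ along the same sequence $m\to\infty$, where $\bfpi'$ is a source on $I$, then $\bfpi'$ is a permutation of $\bfpi$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), put $h=2\delta t$ and $m=\gcd\{c(x):\abs x=t,\ \norm{x-t\bfpi}\le h\}$. Only primes in active pairs contribute to the sum in \eqref{eq:loss}, each by at most $(n-1)\log p$. Lemma~\ref{lem:cheb}, applied with $\rho=\pi_i$ for $i\in I_0$, therefore gives
\[
 \log m\ge t\Hs-O(t\delta\log(1/\delta)).
\]
We may assume that $\delta$ is small enough for this to exceed $t\Hs/2$, since otherwise the claim is trivial. Under $\bfpi'$, the probability that $\norm{S_t-t\bfpi}>h$ is exponentially small in $t$. Lemma~\ref{lem:recovery} then gives an expected cost of at most $t+o(1)$. As $\Hs(\bfpi')=\Hs(\bfpi)+O(\delta)$, the claim follows.

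For (b), put $L=\log m$, $\xi=\bfpi/\Hs(\bfpi)$ and $\xi'=\bfpi'/\Hs(\bfpi')$. Under $\bfpi$, \eqref{eq:early} and \eqref{eq:hoeffding} give $T_m\ge(1-o(1))\ell$ with probability tending to $1$. Since $E(T_m)\sim\ell$, it follows that $T_m/\ell\to1$ in probability. By the law of large numbers, there are states $x\in H_m$ with $x/L\to\xi$. Likewise there are states $x'\in H_m$ with $x'/L\to\xi'$.

In \eqref{eq:legendre}, the powers with $k\ge2$ contribute $o(L)$ to $\log c(x)$ and $\log c(x')$, and for fixed $\delta>0$ the primes below $\delta L$ contribute $O(\delta L)$. For larger primes, $\Delta_p(x)=\Delta_{p/L}(\xi)$ unless $p/L$ is within $o(1)$ of one of finitely many points, and similarly for $x'$. The prime number theorem, followed by $\delta\to0$, gives
\[
 1\le\lim\frac{\log\gcd(c(x),c(x'))}L=\int_0^\infty\min\bigl(\Delta_u(\xi),\Delta_u(\xi')\bigr)\,du .
\]
The same computation for a single state, with Stirling's formula, gives $\int_0^\infty\Delta_u(\xi)\,du=\int_0^\infty\Delta_u(\xi')\,du=1$. Hence $\Delta_u(\xi)=\Delta_u(\xi')$ for almost every $u$.

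The supports of these two functions end at $\xi_0$ and $\xi'_0$, so $\xi_0=\xi_0'$. Therefore $\sum_{i\in I}\floor{\xi_i/u}=\sum_{i\in I}\floor{\xi_i'/u}$ almost everywhere. Comparing supports again shows that $\max_{i\in I}\xi_i=\max_{i\in I}\xi_i'$. Cancelling these terms and repeating shows that $\xi'$ is a permutation of $\xi$. Dividing by $\xi_0$ proves~(b).
\end{proof}

\section{Open Problems and Future Directions}
\label{sec:open}

Two questions are left open by these results.

\begin{enumerate}[label=\textbf{P\arabic*.}, leftmargin=*, itemsep=6pt]
\item \textbf{The expected cost without restarts.} The minimal order of $E(T_m)-\ell$ lies between $\sqrt\ell\,(\log\ell)^{3/2}$ and $\sqrt\ell\,(\log\ell)^2$. The gap comes from the trajectories that miss the first group of halting states. If the waiting time $\exp(O(\log^2Q))$ of Lemma~\ref{lem:recovery} is of the right form for efficient moduli, one would expect the larger order to be the true one. We have no proof of this.

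\item \textbf{Countable alphabets.} The construction of Bernard and Letac also applies to countably many letters, whereas the proofs above use the finiteness of $I$ throughout. Is $\limsup_m\eta(m)=1$ for every non-degenerate distribution of finite entropy, and what is the second-order term when $\sum_i\sqrt{\pi_i}$ diverges?
\end{enumerate}

\end{document}
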